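\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathscr{E}}
\newcommand{\lu}{\mathfrak{g}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\MMV}{\mathrm{MMV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Monotone mean--variance portfolios: a short proof]
{A short proof of dynamic optimality for monotone mean--variance portfolios with independent returns}
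\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\v{C}ern\'y, Ruf, and Schweizer solved the finite-horizon monotone mean--variance (MMV) portfolio problem for semimartingale returns with independent increments and no instantaneous arbitrage, over strategies whose worst loss is square integrable. The maximizer of local expected utility generates an optimal portfolio if its cumulative local utility is finite; otherwise the MMV utility is unbounded. We give a shorter proof of this result under the same assumptions, including the existence of the maximizer and the criterion for its integrability. The first-order condition and the product rule produce a pricing density, and optimality follows by completing a square. Only textbook stochastic calculus and a classical selection theorem are used.
\end{abstract}

\maketitle

\section{Introduction}

Consider a bet that costs nothing and pays $-1$, $1$, $7$ with probabilities $\frac14$, $\frac12$, $\frac14$. No multiple of it achieves more than $\frac29$ for the mean--variance utility
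\[
V_{\MV}(U)=\E[U]-\tfrac12\Var(U),\qquad U\in L^2.
\]
An investor who takes half of the bet and throws away $2$ in the best state is left with $-\frac12$, $\frac12$, $\frac32$ and achieves $\frac14$. The \emph{monotone mean--variance} (MMV) utility \cite{MMRT,C20} allows for such disposal:
\begin{equation}\label{eq:MMV}
V_{\MMV}(W)=\sup\{V_{\MV}(U): U\in L^2,\ U\le W\}.
\end{equation}

To see that $\frac14$ cannot be improved, note that for $U,D\in L^2$ with $\E[D]=1$ one has
\begin{equation}\label{eq:square}
V_{\MV}(U)=\E[DU]+\tfrac12\Var(D)-\tfrac12\Var(U+D).
\end{equation}
The density $D$ with values $2$, $1$, $0$ prices the bet at zero. Thus any $U$ dominated by a multiple of the bet has $\E[DU]\le0$, and hence $V_{\MV}(U)\le\frac12\Var(D)=\frac14$.

Our aim is to prove the main result of \v{C}ern\'y, Ruf, and Schweizer \cite[Theorems~2.16--2.18]{CRS} in the same way. That result solves the dynamic MMV problem when returns have independent increments and admit no instantaneous arbitrage. It assumes neither moments of returns nor a martingale measure. The original proof rewrites each competing strategy per unit of risk tolerance, takes a stochastic logarithm up to the time when wealth reaches the bliss point, and compares multiplicative compensators. The pricing density is obtained afterwards, from optimality. Here the density comes first, and a competitor's wealth is simply multiplied by it.

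Section~\ref{S:2} fixes the setting (Subsection~\ref{SS:setup}) and then takes four steps.
\begin{enumerate}[(a)]
\item Local expected utility has a maximizer $\hl$, which satisfies a one-sided first-order condition (Subsection~\ref{SS:local}).
\item The condition in the directions $\pm\hl$ shows that $\hl$ integrates the yield process if and only if its cumulative local utility is finite (Subsection~\ref{SS:int}).
\item In that case, the marginal utility $Z$ of the candidate portfolio satisfies $\E[Z_T]=\E[Z_T^2]$. The condition in the other directions shows that $Z_T$ gives every admissible gain a non-positive price (Subsection~\ref{SS:deflator}).
\item Formula \eqref{eq:square} then yields the optimal portfolio. The case of infinite cumulative local utility follows by truncation (Subsection~\ref{SS:main}).
\end{enumerate}
The dual optimizer is a by-product (Subsection~\ref{SS:dual}). Section~\ref{S:3} compares the argument with earlier work, and Section~\ref{S:4} concludes. Each step is proved in its own appendix. No result of \cite{CRS} is used in the proofs.

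\section{Optimal dynamic portfolios}\label{S:2}

\subsection{Asset prices and admissibility}\label{SS:setup}
We work on a finite interval $[0,T]$ with a filtration satisfying the usual conditions. The interest rate is zero. The cumulative yield $R$ of the risky assets is an $\R^d$-valued semimartingale with independent increments and $R_0=0$. Strategies are row vectors, $L(R)$ is the set of predictable $R$-integrable processes, and $\vartheta\cdot R$ is the stochastic integral. As in \cite{CRS}, the admissible strategies and the value function are
\[
\Theta=\Big\{\vartheta\in L(R):\ \sup_{t\le T}(\vartheta\cdot R_t)^-\in L^2\Big\},
\qquad
v(w)=\sup_{\vartheta\in\Theta}V_{\MMV}(w+\vartheta\cdot R_T),\quad w\in\R.
\]

Let $R^c$ be the continuous martingale part of $R$, let $\mu$ be its jump measure, and put $h(x)=x\ind{|x|\le1}$. By \cite[II.2.9, II.4.15]{JS}, the characteristics of $R$ relative to $h$ have the form $b\cdot A$, $c\cdot A$, and $\nu(\dd t,\dd x)=F_t(\dd x)\dd A_t$, with $A$ non-decreasing and $A,b,c,F$ deterministic and Borel. Each $c_t$ is symmetric and positive semidefinite, each $F_t$ integrates $|x|^2\wedge1$, and
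\begin{equation}\label{eq:atoms}
\Delta A_t>0\quad\Longrightarrow\quad c_t=0,\quad b_t=\int h\,\dd F_t,\quad F_t(\R^d)\Delta A_t\le1.
\end{equation}
The time index is often suppressed. Call $\theta\in\R^d$ \emph{null} at time $t$ if $\theta c_t=0$, $F_t(\theta x\ne0)=0$, and $\theta b_t=0$. The following assumption is in force throughout.

\begin{assumption}[No instantaneous arbitrage]\label{A}
For all $t\in[0,T]$, every $\theta\in\R^d$ with $\theta c_t=0$, $F_t(\theta x<0)=0$, and $\theta b_t\ge\int\theta h\,\dd F_t$ is null at time $t$.
\end{assumption}

This is \cite[Assumption~2.1]{CRS}, written for the truncation $h$. It is equivalent to the truncation-free form that is used in the proofs of \cite{CRS} and displayed in \cite[Definition~2.5]{CR26}.

We recall two standard rules for computing drifts. As usual, $*$ denotes integration against a random measure.
\begin{enumerate}[label=(R\arabic*)]
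\item\label{R1} For a predictable function $\varphi$, the process $|\varphi|*\mu$ is locally integrable if and only if $|\varphi|*\nu_T<\infty$ a.s. In that case $\varphi*\mu-\varphi*\nu$ is a local martingale \cite[II.1.8, II.1.28]{JS}.
\item\label{R2} For $\vartheta\in L(R)$, the process $b^\vartheta=\vartheta b+\int(\vartheta x\ind{|\vartheta x|\le1}-\vartheta h)\,\dd F$ is $A$-integrable, and
\[
\vartheta\cdot R-(\vartheta x\ind{|\vartheta x|>1})*\mu-b^\vartheta\cdot A\quad\text{is a local martingale.}
\]
\end{enumerate}
Rule \ref{R2} is the formula for the first characteristic of a stochastic integral \cite[Lemma~3]{KS}. For bounded $\vartheta$ it is read off the canonical representation of $R$. The general case follows by restricting that characteristic to the sets $\{|\vartheta|\le n\}$.

\subsection{Local expected utility and its first-order condition}\label{SS:local}
The monotone quadratic utility $g(y)=y\wedge1-\frac12(y\wedge1)^2$ is concave, with $g'(y)=(1-y)^+$ and $2g=1-(g')^2$. The \emph{local expected utility} is
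\[
\lu_t(\theta)=\theta b_t-\tfrac12\theta c_t\theta^\top+\int\big(g(\theta x)-\theta h(x)\big)F_t(\dd x)\in[-\infty,\infty),\qquad\theta\in\R^d.
\]
It does not depend on the choice of truncation. Both results of this subsection are proved in Appendix~\ref{app:A}.

\begin{proposition}\label{P:exist}
There is a Borel function $\hl:[0,T]\to\R^d$ such that $\hl_t$ maximizes $\lu_t$ for every $t$.
\end{proposition}

Fix any such $\hl$, and note that $\lu(\hl)\ge\lu(0)=0$.

\begin{proposition}\label{P:FOC}
The following statements hold at every time $t$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item\label{FOC1} If $\theta\in\R^d$ and $(\theta x)^-\in L^2(F)$, then the integral below converges absolutely and
\begin{equation}\label{eq:FOC}
\delta(\theta):=\theta b-\theta c\hl^\top+\int\big(\theta x\,g'(\hl x)-\theta h\big)\,\dd F\le0.
\end{equation}
\item\label{FOC2} For $\lambda\in\{0,\hl\}$, the number $k=2\lu(\lambda)$ satisfies $k\Delta A<1$ and
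\begin{equation}\label{eq:k}
k=\lambda b+\int(\lambda x\wedge1-\lambda h)\,\dd F=\lambda c\lambda^\top+\int(\lambda x\wedge1)^2\,\dd F.
\end{equation}
\end{enumerate}
\end{proposition}

The inequality in \eqref{eq:FOC} can be strict, as it is in the model of \cite[Example~4.4]{CRS}.

\subsection{Integrability of the local optimizer}\label{SS:int}
In this subsection and the next, $I\subset[0,T]$ is a Borel set and
\[
\lambda=\hl\ind{I},\qquad k=2\lu(\lambda),\qquad K=k\cdot A.
\]
The case of interest is $I=[0,T]$. Smaller sets are needed only for Theorem~\ref{T:infinite}. The next result is proved in Appendix~\ref{app:B}.

\begin{theorem}\label{T:int}
One has $\lambda\in L(R)$ if and only if $K_T<\infty$. In that case, let
\[
X=\lambda\cdot R-(\lambda x-1)^+*\mu
\]
be the process $\lambda\cdot R$ with its jumps capped at $1$. Then $X-K$ and $[X,X]-K$ are local martingales.
\end{theorem}

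The processes $X$, $[X,X]$, and $X-\frac12[X,X]$ are what \cite{CRS} call the variations of $\lambda\cdot R$ for the functions $y\wedge1$, $(y\wedge1)^2$, and $g$. Hence the case $I=[0,T]$ is all of \cite[Theorem~2.16]{CRS}.

\subsection{Marginal utility as a pricing density}\label{SS:deflator}
Suppose that $K_T<\infty$. With $\Exp$ denoting the stochastic exponential, put
\begin{equation}\label{eq:candidate}
Z=\Exp(-X),\qquad\alpha=\lambda Z_-,\qquad\ell=\Exp(-K)_T.
\end{equation}
Since $\Delta X\le1$ and $0\le\Delta K<1$, the product formula for $\Exp$ gives $Z\ge0$ and $0<\ell\le e^{-K_T}$. The next proposition, proved in Appendix~\ref{app:C}, contains all that is needed about the dynamics.

\begin{proposition}\label{P:Z}
Suppose that $K_T<\infty$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item\label{Z1} One has $\alpha\in\Theta$, $\ g'(\alpha\cdot R)=Z$, and $\E[Z_T]=\E[Z_T^2]=\ell$.
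\item\label{Z2} If $I=[0,T]$, then $Z_T(\vartheta\cdot R_T)$ is integrable and has non-positive mean for every $\vartheta\in\Theta$.
\end{enumerate}
\end{proposition}

\subsection{Optimal monotone mean--variance portfolios}\label{SS:main}
We can now state \cite[Theorems~2.17 and~2.18]{CRS}. The remaining proofs are in Appendix~\ref{app:D}.

\begin{theorem}\label{T:finite}
Let $R$ have independent increments and satisfy Assumption~\ref{A}. If $\int_0^T\lu_t(\hl_t)\dd A_t<\infty$, then
\[
v(w)=w+\frac{\Exp\big(-2\lu(\hl)\cdot A\big)_T^{-1}-1}{2}<\infty,\qquad w\in\R.
\]
With $X=\hl\cdot R-(\hl x-1)^+*\mu$, the strategy $\hat\alpha=\hl\,\Exp(-X)_-$ is admissible and maximizes $\E[g(\vartheta\cdot R_T)]$ over $\vartheta\in\Theta$. The strategy $\hat\beta=(1+2v(0))\hat\alpha$ attains $v(w)$ for every $w\in\R$.
\end{theorem}

\begin{theorem}\label{T:infinite}
Let $R$ have independent increments and satisfy Assumption~\ref{A}. If $\int_0^T\lu_t(\hl_t)\dd A_t=\infty$, then $v(0)=\infty$, and there are $\vartheta^n\in\Theta$ such that $(\vartheta^n\cdot R_T)^-\to0$ in $L^2$ and $\P[\vartheta^n\cdot R_T\ge1]\to1$.
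\end{theorem}

\subsection{Duality}\label{SS:dual}
A \emph{separating measure} is a probability measure with density in $L^2(\P)$ under which $\vartheta\cdot R_T$ is integrable and has non-positive mean for every $\vartheta\in\Theta$. The argument also recovers the dual optimizer of \cite[Theorem~2.23]{CRS}.

\begin{corollary}\label{C:dual}
Under the hypotheses of Theorem~\ref{T:finite} and with $I=[0,T]$, the random variable $D=Z_T/\ell$ is the density of a separating measure, and $\Var(D)=2v(0)$. Every other separating measure has a density with strictly larger variance.
\end{corollary}

\section{Related studies}\label{S:3}

\subsection{The original proof}
The theorems above and the form of the optimal strategy are due to \v{C}ern\'y, Ruf, and Schweizer \cite{CRS}. We know of no other proof of Theorems~\ref{T:finite} and~\ref{T:infinite} in this generality. We keep three of their ideas: to obtain $\hl$ from the behaviour of $\lu$ along rays, to exploit the identity \eqref{eq:k}, and to treat the infinite case by truncating $\hl$. The following parts of their proof are no longer needed.
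\begin{enumerate}[(i)]
\item \emph{Multiplicative verification.} The proof in \cite[Appendix~F]{CRS} rests on a two-way parametrization of strategies (their Proposition~2.6), a comparison of stochastic exponentials (Lemma~H.4), and the multiplicative compensation theorems of \cite{CR23}. It must allow for a competitor's marginal utility reaching zero continuously. Here all of this is replaced by the three product rules \eqref{eq:p1}--\eqref{eq:p3} and one drift computation. We divide only by a positive deterministic function.
\item \emph{Reduction to expected utility.} The representation of $V_{\MMV}$ as a cash-invariant hull \cite{C20} and the resulting scaling argument \cite[Proposition~2.3]{CRS} are replaced by \eqref{eq:square}, which applies directly to the definition \eqref{eq:MMV}.
\item \emph{Integrability by approximation.} In \cite{CRS}, $\hl$ is approximated by bounded strategies, drift rates are assigned to $\sigma$-special variations in the calculus of \cite{CR22}, and a predictable integrability criterion is derived and checked (their Appendices~D, E, and~H). Here one decomposition of $R$ verifies the definition of $L(R)$ and also gives the compensator of $X$.
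\end{enumerate}

\subsection{Local expected utility}
\v{C}ern\'y and Ruf \cite{CR26} extend the existence and integrability of local optimizers to general semimartingales and to utilities with reasonable asymptotic elasticity. They use the integrability criterion of \cite{CRS}, and their subject is the local problem rather than global MMV optimality. Inequality \eqref{eq:FOC} is a special case of their Proposition~3.1(2). The device in Appendix~\ref{app:B}, which splits off the large jumps of both the integrator and the integral, is classical; see \cite[Section~III.6]{JS}.

\subsection{Verification by duality}
Passing from a directional first-order condition to a supermartingale is a known method. It is used for logarithmic utility by Goll and Kallsen \cite{GK} and Karatzas and Kardaras \cite{KK}. Kallsen and Muhle-Karbe \cite{KMK} use such a condition for power utility, assuming that the candidate is integrable. Bender and Niethammer \cite{BN} treat the present utility for special L\'evy processes, assuming that the first-order condition holds with equality. The process $\Exp(-K)$ is familiar from quadratic hedging with a deterministic mean--variance tradeoff \cite{S94}. The bound obtained from \eqref{eq:square} is the easy half of the variational formula of Maccheroni et al.\ \cite{MMRT}. What is added here is that these tools suffice for the full theorem, because admissibility alone confines a strategy to the directions in which \eqref{eq:FOC} holds.

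\section{Conclusions}\label{S:4}
For returns with independent increments, no instantaneous arbitrage, and finite cumulative local utility, the solution of the MMV problem follows from the single inequality \eqref{eq:FOC}. In the directions $\pm\hl$, it says that the capped optimal yield and its quadratic variation have the same compensator. This gives integrability, admissibility, and the value. In the other directions it gives optimality. The further results of \cite{CRS}, on finer properties of the dual optimizer and on classical mean--variance portfolios, are not revisited here.

\appendix

\section{Local expected utility and its first-order condition}\label{app:A}

Fix $t$. For $|x|\le1$, the integrand in $\lu(\theta)$ lies between $-\frac12(\theta x)^2$ and $0$. On $\{|x|>1\}$, which has finite $F$-measure, it equals $\frac12-\frac12((1-\theta x)^+)^2$. Hence $\lu$ is concave, upper semicontinuous by Fatou's lemma, and finite precisely on the convex cone
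\[
C=\{\theta\in\R^d:(\theta x)^-\in L^2(F)\}.
\]

\begin{proof}[Proof of Proposition~\ref{P:exist}]
The null vectors form a subspace $\mathcal N$, and adding one of them does not change $\lu$. So $\lu$ attains its maximum if the closed convex set $\{\theta\in\mathcal N^\perp:\lu(\theta)\ge0\}$, which contains $0$, is bounded. Otherwise this set contains a ray $\{r\theta:r\ge0\}$ with $\theta\ne0$, and then
\[
0\le\frac{\lu(r\theta)}r=\theta b-\frac r2\,\theta c\theta^\top+\int\Big(\frac{g(r\theta x)}r-\theta h\Big)\,\dd F,\qquad r\ge1.
\]
As $r\uparrow\infty$, the ratio $g(ry)/r$ decreases to $0$ for $y\ge0$ and to $-\infty$ for $y<0$. Monotone convergence forces $\theta c=0$, $F(\theta x<0)=0$, and $\theta b\ge\int\theta h\,\dd F$. Assumption~\ref{A} gives $\theta\in\mathcal N$, a contradiction.

For measurability, define $\lu^n$ like $\lu$, but with $\frac12$ in place of $g(\theta x)$ on $\{|x|>n\}$. Then $\lu^n$ is finite, continuous in $\theta$, and Borel in $t$, and $\lu^n\downarrow\lu$. For non-empty compact $B\subset\R^d$, the sets $B\cap\{\lu^n_t\ge a\}$ are compact and decrease in $n$, so $\max_B\lu_t=\inf_n\max_B\lu^n_t$. Thus $\max_B\lu_t$ is Borel in $t$, and so is $\max_{\R^d}\lu_t$. The set of times at which the non-empty closed set $\operatorname{arg\,max}\lu_t$ meets $B$ is therefore Borel for every compact $B$, hence for every open $B$. This is the hypothesis of the Kuratowski--Ryll-Nardzewski theorem \cite{KRN}, which yields a Borel selection $\hl_t\in\operatorname{arg\,max}\lu_t$.
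\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:FOC}]
We have $\hl\in C$. Suppose that $\hl+\theta\in C$. For $\varepsilon\in(0,1]$,
\[
0\ge\frac{\lu(\hl+\varepsilon\theta)-\lu(\hl)}\varepsilon
=\theta b-\theta c\hl^\top-\frac\varepsilon2\,\theta c\theta^\top
+\int\Big(\frac{g(\hl x+\varepsilon\theta x)-g(\hl x)}\varepsilon-\theta h\Big)\,\dd F.
\]
The integrand is integrable. By concavity, it increases to $\theta x\,g'(\hl x)-\theta h$ as $\varepsilon\downarrow0$. By monotone convergence, the limit is integrable and $\delta(\theta)\le0$. Since $\hl+C\subset C$, this proves \ref{FOC1}.

Part \ref{FOC2} is trivial for $\lambda=0$, so let $\lambda=\hl$. The argument above applies to both $\theta=\hl$ and $\theta=-\hl$, whence $\delta(\hl)=0$. Let $m$ and $s$ be the middle and right-hand expressions in \eqref{eq:k}; they are finite because $\hl\in C$. The definition of $g$ gives $k=2m-s$. The identity $yg'(y)=y\wedge1-(y\wedge1)^2$ gives $m-s=\delta(\hl)=0$. Hence $k=m=s$.

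Finally, if $\Delta A>0$, then \eqref{eq:atoms} and \eqref{eq:k} give $k\Delta A=\Delta A\int(\hl x\wedge1)\,\dd F\le1$. Equality would require $F\ne0$ and $\hl x\ge1$ $F$-a.e. Since $c=0$ and $\hl b=\int\hl h\,\dd F$, Assumption~\ref{A} excludes this.
\end{proof}

\section{Integrability of the local optimizer}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{T:int}]
Write $z=\lambda x\wedge1$. Suppose that $K_T<\infty$, and let $\Gamma_t=\{x:|x|\le1,\ \lambda_tx\le1\}$. By \eqref{eq:k},
\[
F(\Gamma^c)\le F(|x|>1)+k
\qquad\text{and}\qquad
\int_{\Gamma^c}|z|\,\dd F\le F(\Gamma^c)+k,
\]
so both left-hand sides are $A$-integrable. In particular, only finitely many jumps of $R$ fall in $\Gamma^c$. We may therefore rearrange the canonical representation \cite[II.2.34]{JS} as
\[
R=M+b'\cdot A+(x\ind{\Gamma^c})*\mu,\qquad
M=R^c+(x\ind{\Gamma})*(\mu-\nu),\qquad
b'=b-\int_{\Gamma^c}h\,\dd F.
\]
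The local martingale $M$ has bounded jumps, and $\dd\langle M,M\rangle\le(c+\int_\Gamma xx^\top\dd F)\,\dd A$ as symmetric matrices \cite[II.1.33]{JS}. Since $z=\lambda x=\lambda h$ on $\Gamma$, the two expressions for $k$ in \eqref{eq:k} give
\[
\int_0^T\lambda\,\dd\langle M,M\rangle\,\lambda^\top\le K_T
\qquad\text{and}\qquad
\lambda b'=k-\int_{\Gamma^c}z\,\dd F.
\]
Thus $\lambda$ integrates $M$ in the $L^2$ sense and $R-M$ pathwise. By definition \cite[III.6.17]{JS}, $\lambda\in L(R)$. The same formulae show that
\[
X-K=\lambda\cdot M+(z\ind{\Gamma^c})*\mu-(z\ind{\Gamma^c})*\nu.
\]
Moreover, $[X,X]=(\lambda c\lambda^\top)\cdot A+z^2*\mu$, so that $[X,X]-K=z^2*\mu-z^2*\nu$ by \eqref{eq:k}. Both differences are local martingales by \ref{R1}.

Conversely, let $\lambda\in L(R)$. The first equality in \eqref{eq:k} gives $k\le b^\lambda+F(\lambda x>1)$. Here $b^\lambda$ is $A$-integrable by \ref{R2}. So is $F(\lambda x>1)$ by \ref{R1}, because $\lambda\cdot R$ has only finitely many jumps above $1$ and a finite counting process is locally bounded. Hence $K_T<\infty$.
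\end{proof}

\section{Marginal utility as a pricing density}\label{app:C}

The deterministic function $L=\Exp(-K)$ decreases from $1$ to $\ell>0$ and satisfies $\dd(1/L)=\dd K/L$. For every semimartingale $Y$, integration by parts \cite[I.4.49]{JS} gives
\begin{equation}\label{eq:discount}
Y/L=Y_0+L^{-1}\cdot(Y+Y_-\cdot K).
\end{equation}
We apply this to $Z$, $Z^2$, and $ZW$, where $W$ is a semimartingale starting at $0$. Since $\dd Z=-Z_-\dd X$, the product rule yields
\begin{align}
Z+Z_-\cdot K&=1-Z_-\cdot(X-K),\label{eq:p1}\\
Z^2+Z_-^2\cdot K&=1-2Z_-^2\cdot(X-K)+Z_-^2\cdot([X,X]-K),\label{eq:p2}\\
ZW+(ZW)_-\cdot K&=Z_-\cdot(W-[W,X])-(ZW)_-\cdot(X-K).\label{eq:p3}
\end{align}

\begin{proof}[Proof of Proposition~\ref{P:Z}]
\ref{Z1}: As $Z_-$ is locally bounded, $\alpha\in L(R)$. By the definition of $X$,
\[
1-\alpha\cdot R_t=Z_t-\sum_{s\le t}Z_{s-}(\lambda_s\Delta R_s-1)^+.
\]
The sum is non-negative. If it is positive, then $\Delta X_s=1$ for some $s\le t$, and so $Z_t=0$. This proves $(1-\alpha\cdot R)^+=Z$.

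By Theorem~\ref{T:int} and \eqref{eq:discount}--\eqref{eq:p2}, both $Z/L$ and $Z^2/L$ are non-negative local martingales. The second is then a supermartingale, so $\E[(Z_\tau/L_\tau)^2]\le1/\ell$ for every stopping time $\tau\le T$. Doob's inequality along a localizing sequence for $Z/L$ gives $\sup_tZ_t\in L^2$. Hence $\alpha\in\Theta$, and both local martingales are martingales. Taking expectations at $T$ proves \ref{Z1}.

\smallskip
\ref{Z2}: Fix $\vartheta\in\Theta$, and write $W=\vartheta\cdot R$, $\xi=\sup_tW_t^-\in L^2$, $y=\vartheta x$, and $z=\hl x\wedge1$. The increasing process $(y\wedge1)^2*\mu$ is dominated by $[W,W]$, and its jumps are at most $1+(|W_-|+\xi)^2$. Stopping when $|W|$ or $[W,W]$ first exceeds $n$ shows that it is locally integrable. By \ref{R1},
\begin{equation}\label{eq:loss}
(y\wedge1)^2*\nu_T<\infty.
\end{equation}
In particular, $(\P\otimes A)$-a.e.\ we have $y^-\in L^2(F)$, and hence $\delta(\vartheta)\le0$ by \eqref{eq:FOC}.

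We claim that $\delta(\vartheta)$ is the drift rate of $W-[W,X]$. Put $a=b^\vartheta-\vartheta c\hl^\top$ and $\varphi=y\ind{|y|>1}-yz$. By \ref{R2} and $[W,X]=(\vartheta c\hl^\top)\cdot A+(yz)*\mu$, the process $a$ is $A$-integrable and
\[
W-[W,X]-a\cdot A-\varphi*\mu\quad\text{is a local martingale.}
\]
Since $g'(\hl x)=1-z$, we also have $\delta(\vartheta)=a+\int\varphi\,\dd F$. Now $\varphi=y(1-z)\ge0$ for $y>1$, while $|\varphi|\le2y^2+z^2$ for $y\le1$. So \eqref{eq:loss} and $z^2*\nu_T\le K_T$ give $\varphi^-*\nu_T<\infty$. Then $\delta(\vartheta)\le0$ gives $\varphi^+*\nu_T\le\varphi^-*\nu_T-a\cdot A_T<\infty$. By \ref{R1}, $W-[W,X]-\delta(\vartheta)\cdot A$ is a local martingale, as claimed.

It follows from \eqref{eq:discount} and \eqref{eq:p3} that $ZW/L$ is the sum of a local martingale $N$ and a non-increasing process, both starting at $0$. Thus
\[
N\ge ZW/L\ge-\ell^{-1}\xi\sup_tZ_t\in L^1.
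\]
By Fatou's lemma, $N_T$ is integrable with $\E[N_T]\le0$. The same then holds for $Z_TW_T/\ell$.
\end{proof}

\section{Optimal monotone mean--variance portfolios and duality}\label{app:D}

For any $I$ with $K_T<\infty$, Proposition~\ref{P:Z}\ref{Z1} gives $\alpha\cdot R_T\ge1-Z_T$. It also shows that the mean and the variance of $(1-Z_T)/\ell$ both equal $\ell^{-1}-1$. By \eqref{eq:MMV}, the admissible strategy $\alpha/\ell$ therefore satisfies
\begin{equation}\label{eq:lower}
V_{\MMV}\big((\alpha/\ell)\cdot R_T\big)\ge\tfrac12(\ell^{-1}-1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:finite}]
Take $I=[0,T]$, so that $\alpha=\hat\alpha$. The random variable $D=Z_T/\ell\ge0$ has mean $1$ and variance $\ell^{-1}-1$. Let $\vartheta\in\Theta$, and let $U\in L^2$ satisfy $U\le\vartheta\cdot R_T$. Then $\E[DU]\le0$ by Proposition~\ref{P:Z}\ref{Z2}, and \eqref{eq:square} gives $V_{\MV}(U)\le\frac12(\ell^{-1}-1)$. Together with \eqref{eq:lower}, this shows that $v(0)=\frac12(\ell^{-1}-1)$ and that $\hat\alpha/\ell=(1+2v(0))\hat\alpha$ is optimal. The case of general $w$ follows from $V_{\MMV}(w+W)=w+V_{\MMV}(W)$.

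Next, let $\hat W=\hat\alpha\cdot R_T$. Then $g'(\hat W)=Z_T$, and $Z_T\hat W=Z_T-Z_T^2$ has mean zero. By concavity, for every $\vartheta\in\Theta$,
\[
\E[g(\vartheta\cdot R_T)]\le\E[g(\hat W)]+\E[Z_T(\vartheta\cdot R_T-\hat W)]\le\E[g(\hat W)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:infinite}]
Take $I=\{t:\lu_t(\hl_t)\le n\}$, and denote the corresponding objects by $K^n$, $Z^n$, $\alpha^n$, and $\ell_n$. Each $K^n_T$ is finite and $K^n_T\uparrow\infty$, so $\ell_n\le e^{-K^n_T}\to0$. Now \eqref{eq:lower} gives $v(0)=\infty$. Moreover, $Z^n_T\to0$ in $L^2$, since $\E[(Z^n_T)^2]=\ell_n$. The strategies $\vartheta^n=2\alpha^n$ satisfy $\vartheta^n\cdot R_T\ge2-2Z^n_T$. Hence $(\vartheta^n\cdot R_T)^-\le2Z^n_T\to0$ in $L^2$, and $\P[\vartheta^n\cdot R_T<1]\le\P[Z^n_T>\frac12]\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:dual}]
Only minimality remains to be shown. If $D'$ is the density of a separating measure, then $\E[D'(1-Z_T)]\le\E[D'(\hat\alpha\cdot R_T)]\le0$. This says that $\E[D'D]\ge\ell^{-1}=\E[D^2]$, and so $\Var(D')\ge\Var(D)+\E[(D'-D)^2]$.
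\end{proof}

\end{document}
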